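\documentclass[11pt,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,lmodern,hyperref}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dig}{\operatorname{dig}}
\newcommand{\dist}{\operatorname{dist}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[Depth of StPINNs]{Depth of StPINNs - upper bounds, conditional lower bounds and the role of the noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the depth that a stochastic physics-informed neural network (StPINN) of size polynomial in $1/\eps$ needs to solve an SDE with additive L\'evy noise to accuracy $\eps$. Let the drift be bounded, Lipschitz in space and H\"older in time, and let the noise have a finite moment of some positive order. Then depth $O(\sqrt{\log(1/\eps)})$ suffices, and depth $O(\log\log(1/\eps))$ suffices if the Gaussian part of the noise is nondegenerate. Conversely, we construct two Wiener-driven equations whose approximation with probability $3/4$ evaluates arbitrary threshold circuits. Under an unproved hypothesis on such circuits, neither the exponent $1/2$ nor the order $\log\log$ can be lowered. We also prove that bounded depth suffices for all scalar equations with time-dependent $C_b^\infty$ drift and Wiener noise if and only if the depth hierarchy of $\mathrm{TC}^0$ collapses. Size includes the magnitude of the weights. The results concern the existence of networks, not their training.
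\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
The object of this paper is the equation
\begin{equation}\label{sde}
\left\{\begin{array}{l}\rd X(t)=a(t,X(t))\rd t+\sigma\rd L(t),\quad t\in[0,1],\\ X(0)=x_0,\end{array}\right.
\end{equation}
with $x_0\in\R^d$, $\sigma\in\R^{d\times d'}$ and a $d'$-dimensional L\'evy process $L$. The process $Y=X-\sigma L$ solves a random ordinary differential equation (RODE). Baranek and Przyby\l owicz \cite{BP} train a feedforward network, fed with $t$ and finitely many values of $L$, on the residual of this RODE, and call the result an StPINN. Their C\'ea-type theorem bounds the error of a minimizer by the error of the best network of the given architecture. It leaves open which architectures make the latter small, and their experiments use a few hidden layers. The number of layers is the time needed to evaluate a network in parallel. This is where a network can gain over the Euler scheme, whose number of consecutive steps is a power of $1/\eps$. We therefore ask:

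\medskip
\noindent{\it How many layers does a network of size polynomial in $1/\eps$ need to approximate the solution of \eqref{sde} with error $\eps$?}
\medskip

Several constructions give upper bounds for related problems. In \cite{EM} a truncated Wiener chaos expansion of the solution is represented by an operator network, and \cite{GKL} gives quantitative approximation theorems for general causal maps. Networks that unroll a fixed point or Newton iteration have depth polylogarithmic in $1/\eps$, see the survey \cite{SWZ} and the bound $O(\log^2(1/\eps))$ for semilinear equations in \cite{Sch}. On the side of lower bounds, \cite{LS} shows that some smooth operators require exponential size, but these operators are not solution maps of equations. By \cite{VS}, \cite{VRPS}, depth lower bounds for regular functions beyond the first few layers would imply new lower bounds for threshold circuits. For such circuits with polynomial weights, depth $3$ is stronger than depth $2$ \cite{HMPST}. The depth hierarchy is conjectured to be infinite, but no larger depth has been separated from depth $3$, see \cite{AW}, \cite{Saf}.

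We determine the depth, up to a hypothesis on circuits, and find that it depends on the noise. Let $a$ be bounded, Lipschitz in space and H\"older in time, and let $L$ have a finite moment of some positive order. Polynomial size always includes a polynomial bound on the weights.
\begin{itemize}
\item Causal ReLU networks of polynomial size and depth $O(\sqrt{\log(1/\eps)})$ have StPINN loss at most $\eps$. Depth $O(\log\log(1/\eps))$ is enough if the Gaussian part of $\sigma L$ is nondegenerate, or if $\nabla_xa$ is H\"older continuous (Theorem \ref{thm:upper}).
\item For two fixed equations with time-dependent drift, a network that approximates $Y(1)$ with probability $3/4$ can be used to evaluate arbitrary threshold circuits on all inputs, at the cost of two more layers (Theorem \ref{thm:embed}). Under the unproved hypothesis (H) of Section 2, the exponent $1/2$ is therefore optimal for degenerate Wiener noise, and the order $\log\log$ is optimal for nondegenerate Wiener noise (Corollary \ref{cor:opt}).
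\item Bounded depth and polynomial size suffice for all scalar equations with time-dependent $C_b^\infty$ drift and Wiener noise if and only if the depth hierarchy of threshold circuits collapses (Theorem \ref{thm:equiv}). This equivalence needs no hypothesis.
\end{itemize}
Thus, under (H), an arbitrarily small additional Wiener noise can lower the required depth exponentially.

We use several known ideas. Composing tabulated flows goes back to \cite{Nie}, and our refinement step is a multilevel form of Newton's method for multiple shooting \cite{CP}. The smoothing effect of the noise comes from an estimate of Davie \cite{Dav} and a sewing argument as in \cite{CG}. The lower bounds use register programs in the style of \cite{BC}, the randomization of group products from \cite{Kil}, the fixing of random choices from \cite{Adl}, and the simulation of networks by circuits from \cite{MSS}, \cite{VS}. A worst-case to average-case reduction was used in \cite{SRV} to separate one hidden layer from two. The main new step in the lower bounds is to store all the registers in the digits of one real number and to let the Wiener process perform the randomization.

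\section{Preliminaries}
Logarithms are to base $2$, and $\|\cdot\|$ is the Euclidean norm. The $C^r$ norm of a function is the largest supremum of its partial derivatives of order at most $r$. We impose the following assumptions, with some $\vartheta\in(0,1]$ and $L_a<+\infty$:
\begin{itemize}
\item[(A1)] $a$ is bounded and $\|a(t,x)-a(s,y)\|\le L_a(|t-s|^\vartheta+\|x-y\|)$,
\item[(A2)] $\E\|L(1)\|^\vartheta<+\infty$.
\end{itemize}
The Cauchy process is thus allowed. For the doubly logarithmic bound we need one of the following:
\begin{itemize}
\item[(B1)] the Gaussian part of $\sigma L$ has an invertible covariance matrix,
\item[(B2)] $\nabla_xa$ exists and is H\"older continuous in $x$, uniformly in $t$.
\end{itemize}

A {\it network} of depth $D\ge1$ is a map $\mathcal N=A_D\circ\varrho\circ A_{D-1}\circ\dots\circ\varrho\circ A_0$, where the $A_i$ are affine and a fixed Lipschitz activation $\varrho:\R\to\R$ acts coordinatewise. It has {\it size} at most $S$ if it has at most $S$ neurons, inputs included, and all weights and biases have modulus at most $S$. ReLU is the activation $z\mapsto z_+$. For deterministic times $t_1,\dots,t_N$ the network defines the process $y(t)=\mathcal N(t,L(t_1),\dots,L(t_N))$. It is {\it causal} if $y(t)$ depends only on the values $L(t_j)$ with $t_j\le t$. The loss of \cite{BP} is
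\[
\bar{\mathcal L}(y)=\E\|y(0)-x_0\|^2+\E\int_0^1\|y'(t)-a(t,y(t)+\sigma L(t))\|^2\rd t .
\]
The next fact follows from the Gronwall lemma, applied to each trajectory, as in Proposition 2 of \cite{BP}. It does not require causality.

\begin{fact}\label{f:loss}
Under (A1) there is $C$ such that $\E\sup_t\|y(t)-Y(t)\|^2\le C\bar{\mathcal L}(y)$ for every network. If $y(0)=x_0$, then $\bar{\mathcal L}(y)\le C\,\E\int_0^1\|y'(t)-Y'(t)\|^2\rd t$.
\end{fact}

For the lower bounds we use a weaker notion. A network is an {\it $\eps$-approximation} if
\[
\PP(\|y(1)-Y(1)\|>\eps)\le1/4 .
\]
By Fact \ref{f:loss}, this holds whenever $\bar{\mathcal L}(y)\le\eps^2/(4C)$.

A {\it circuit} is an acyclic graph of input bits and threshold gates $\one\{\sum_ic_iz_i\ge\theta\}$ with integers $c_i,\theta$. Its depth is the largest number of gates on a path. It has size at most $m$ if it has at most $m$ nodes and all $|c_i|,|\theta|\le m$. Two circuits are equivalent if they compute the same function. Below, depth and size are always upper bounds.

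\begin{fact}\label{f:ops}
Call a string of $O(b)$ bits a word. Circuits of bounded depth and size $2^{O(b)}$ compute any function of a bounded number of words, the entry of an array of $2^{O(b)}$ words at a given address, and the sum of $2^{O(b)}$ words.
\end{fact}
\begin{proof}
The first two are disjunctions of $2^{O(b)}$ conjunctions. For the third, use the identity
\begin{equation}\label{stair}
h(z)=h(-Z)+\sum_{-Z<l\le Z}(h(l)-h(l-1))\one\{z\ge l\},\qquad z\in\Z\cap[-Z,Z],
\end{equation}
where $z$ is the sum and $h(z)$ is one of its bits.
\end{proof}

We say that {\it the hierarchy collapses} if there is $D$ with the following property. For every $k$ there is $c$ such that every circuit of depth $k$ and size $m\ge2$ is equivalent to a circuit of depth $D$ and size $m^c$. By padding, this is the statement $\mathrm{TC}^0=\mathrm{TC}^0_D$ for the nonuniform classes. It makes no difference whether circuits have one output or many.

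A quantity is quasi-polynomial in $m$ if it is at most $\exp((\log m)^{O(1)})$. In Corollary \ref{cor:opt} we use the following hypothesis. It says that circuits of polylogarithmic depth cannot all be accelerated by an unbounded factor at quasi-polynomial cost.
\begin{itemize}
\item[(H)] There is no integer $i\ge1$ such that all circuits of size $m$ and depth $(\log m)^i$ are equivalent to circuits of quasi-polynomial size and depth $o((\log m)^i)$.
\end{itemize}

\section{Transforming the flow to a network}
\subsection{Refinement of tabulated flows}
Fix an integer $p\ge1$ and put $\alpha=1/p$. Let $n$ be a large power of $2$ and $K=(\log n)^2$. In this subsection constants depend only on $d$ and $p$, and $\lesssim$ denotes an inequality up to a factor $K^{O(1)}$.

A {\it regular flow} is a family of $C^1$ maps $\Phi_{s,t}:\R^d\to\R^d$, $0\le s\le t\le1$, such that $\Phi_{u,t}\circ\Phi_{s,u}=\Phi_{s,t}$ and
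\begin{itemize}
\item[(F1)] $\|\Phi_{s,t}(x)-x\|\le K(t-s)^\alpha$, and $\Phi_{s,t}(x)=x$ for $\|x\|\ge K$,
\item[(F2)] $\|\nabla\Phi_{s,t}(x)\|\le K$ and $\|\nabla\Phi_{s,t}(x)-\nabla\Phi_{s,t}(\tilde x)\|\le K\|x-\tilde x\|^\alpha$.
\end{itemize}
For an integer $b$ with $2^b\ge K$ we set
\[
M=2^b,\qquad\delta=M^{-4p},\qquad\eta=M^{-24p^3}.
\]
A triple $(s,t,x)$ is a grid point if its coordinates lie in $\eta\Z$. A {\it table of order $b$} assigns to each grid point a displacement in $\eta\Z^d\cap[-M,M]^d$, equal to zero if $x\notin[-M,M]^d$. It is thus an array of $2^{O(b)}$ words. For any $(s,t,x)$ we write $A_{s,t}(x)$ for $x$ plus the displacement that the table $A$ stores at $(s,t,x)$ rounded down. A table $A$ is {\it accurate}, and a table $G$ is {\it local}, if at all grid points
\[
\|A_{s,t}(x)-\Phi_{s,t}(x)\|\le\delta(t-s)+K\eta,\qquad
\|G_{s,t}(x)-\Phi_{s,t}(x)\|\le K(t-s)^{1+\alpha}+K\eta .
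\]
A local table records one step of a numerical scheme. By (F1), (F2) and the flow property, rounding $(s,t,x)$ changes $\Phi_{s,t}(x)$ by $\lesssim\eta^\alpha$. Hence at all points
\begin{equation}\label{offgrid}
\begin{aligned}
\|A_{s,t}(x)-\Phi_{s,t}(x)\|&\lesssim\delta(t-s)+\eta^\alpha,\\
\|G_{s,t}(x)-\Phi_{s,t}(x)\|&\lesssim(t-s)^{1+\alpha}+\eta^\alpha .
\end{aligned}
\end{equation}
The next lemma shows that a bounded number of layers multiplies the number of correct digits by a constant factor.

\begin{lemma}\label{l:refine}
There is $c_0$ such that the following holds for $2^b\ge K^{c_0}$ and $b'=\lfloor(1+\frac1{8p})b\rfloor$. A circuit of bounded depth and size $2^{O(b)}$, the same for all regular flows, maps an accurate table $A$ of order $b$ and a local table $G$ of order $b'$ to an accurate table of order $b'$.
\end{lemma}
\begin{proof}
Let $\delta',\eta'$ correspond to $b'$. Then $\delta'\ge\delta M^{-1/2}$. If $t-s\le M^{-8p^2}$, we copy the entry of $G$. This is accurate because $K(t-s)^\alpha\le K\delta^2\le\delta'$.

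For longer intervals we define maps $Q^l_{s,t}$ recursively, starting from $Q^0=G$. Given $(s,t,x)$, put $h=t-s$, $u_i=s+ih/M$, $z_0=x$ and $z_i=A_{s,u_i}(x)$ for $1\le i\le M$. Let $\Lambda_i$ be the matrix with columns
\[
\delta^{-1/2}\bigl(A_{u_i,t}(z_i+\delta^{1/2}e_j)-A_{u_i,t}(z_i)\bigr),\qquad j=1,\dots,d,
\]
and set
\begin{equation}\label{newton}
Q^l_{s,t}(x)=z_M+\sum_{i=1}^M\Lambda_i\bigl(Q^{l-1}_{u_{i-1},u_i}(z_{i-1})-z_i\bigr).
\end{equation}
The new entry is $Q^{8p^2}_{s,t}(x)-x$, rounded and clipped to the allowed range.

Every interval to which some $Q^l$ is applied has length $h\ge M^{-16p^2}$, so that $\eta^\alpha\le\delta^2h$. Let $\gamma_l$ be the supremum of $\|Q^l_{s,t}(x)-\Phi_{s,t}(x)\|/(t-s)$ over $x$ and over the intervals to which $Q^l$ is applied. For $l=0$ these have length at most $M^{-8p^2}$, and \eqref{offgrid} gives $\gamma_0\lesssim\delta^2$.

For $l\ge1$ let $\rho_i=\Phi_{u_{i-1},u_i}(z_{i-1})-z_i$. Since $\Phi_{u_i,t}(z_i+\rho_i)=\Phi_{u_{i-1},t}(z_{i-1})$, we have the telescoping sum
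\begin{equation}\label{tele}
\Phi_{s,t}(x)=z_M+\sum_{i=1}^M\bigl(\Phi_{u_i,t}(z_i+\rho_i)-\Phi_{u_i,t}(z_i)\bigr).
\end{equation}
By \eqref{offgrid} and (F2),
\[
\|\rho_i\|\lesssim\delta h,\qquad\|\Lambda_i-\nabla\Phi_{u_i,t}(z_i)\|\lesssim\delta^{1/2}+\delta^{\alpha/2}\lesssim M^{-2}.
\]
So the $i$th term in \eqref{tele} differs from $\Lambda_i\rho_i$ by $\lesssim M^{-2}\delta h$. Subtracting \eqref{tele} from \eqref{newton}, we get
\[
\gamma_l\lesssim\delta/M+\gamma_{l-1}.
\]
Hence $\gamma_{8p^2}\le K^{O(1)}\delta/M\le\delta'$ if $c_0$ is large. Rounding costs at most $K\eta'$, and clipping does not increase the error.

All numbers in the recursion are dyadic with $O(b)$ bits, and there are $2^{O(b)}$ of them. The $M$ calls in \eqref{newton} do not depend on each other, and the recursion has $8p^2$ levels. Fact \ref{f:ops} gives the circuit.
\end{proof}

\begin{proposition}\label{p:flow}
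Fix $x_0$. For large $n$ there is a circuit of size $n^{O(1)}$ and depth $O(\log\log n)$ with the following property. Given local tables of a regular flow, of all orders $b$ with $K\le2^b\le n^2$, it returns $\Phi_{0,1}(x_0)$ with error at most $1/n$. If the hierarchy collapses, the depth can be bounded independently of $n$, with size still polynomial.
\end{proposition}
\begin{proof}
Let $b_0=\lceil c_0\log K\rceil$, with resolution $\eta_0$. To get an accurate table of order $b_0$, split $[s,t]$ into $\ell=\eta_0^{-2p}$ equal parts and compose the maps given by the local table of order $4p^2b_0$. By \eqref{offgrid} and (F2) the error is $\lesssim\ell(\ell^{-1-\alpha}+\ell^{-2})\lesssim\eta_0^2$. This is at most $\eta_0$ after enlarging $c_0$, and it remains to round.

Here we compose $(\log n)^{O(1)}$ self-maps of a set of $(\log n)^{O(1)}$ points. Any $\lceil\sqrt{\log n}\rceil$ of them can be composed in depth $2$, by a disjunction over the at most $n$ possible sequences of intermediate points. A bounded number of such rounds suffices. So this step has bounded depth and size $n^{O(1)}$.

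Now apply Lemma \ref{l:refine} repeatedly. For large $n$ the orders satisfy $b_{j+1}\ge(1+\frac1{16p})b_j$. After $O(\log\log n)$ stages we reach $n\le2^{b_j}\le n^2$, and \eqref{offgrid} gives the first claim.

Suppose that the hierarchy collapses to depth $D$. Choose $c\ge1$ such that circuits of depth $2D$ and size $S$ are equivalent to circuits of depth $D$ and size $S^c$. Choose $g$ with $(1+\frac1{16p})^g\ge2c$, divide the stages into groups of $g$, and put $\beta_i=b_{gi}$. The $i$th group has bounded depth, so it is equivalent to a circuit of depth $D$ and size $2^{c_1\beta_i}$, with $c_1\ge1$ independent of $i$ and $n$. By induction, the first $i$ groups together are equivalent to a circuit of depth $D$ and size $2^{2cc_1\beta_i}$. Indeed, appending the next group and reducing the depth from $2D$ to $D$ gives size at most
\[
\bigl(2^{2cc_1\beta_i}+2^{c_1\beta_{i+1}}\bigr)^c\le\bigl(2\cdot2^{c_1\beta_{i+1}}\bigr)^c\le2^{2cc_1\beta_{i+1}}.
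\]
Fewer than $g$ stages are left over, and they add bounded depth.
\end{proof}

\subsection{Regularity of the flow of the RODE}
Let $a_n$ be the mollification of $a$ in $x$ at scale $1/n$. Fix a smooth compactly supported $\chi:\R^d\to[0,1]$ equal to $1$ on the ball of radius $\|x_0\|+\sup\|a\|$. Let $\Phi$ be the flow of
\begin{equation}\label{rode}
y'=f(t,y),\qquad f(t,y)=\chi(y)\,a_n(t,y+\sigma L(t)).
\end{equation}
In the rest of this section $C$ may depend on the equation, but not on $n$. Under (A1) we have $\|f\|,\|\nabla f\|\le C$, $\|\nabla^2f\|\le Cn$ and $\|\Phi_{0,t}(x_0)-Y(t)\|\le C/n$.

\begin{lemma}\label{l:reg}
Assume (A1) and one of (B1), (B2). Then there is $p$ such that, for large $n$, the flow of \eqref{rode} is regular with probability at least $1-1/n$.
\end{lemma}
\begin{proof}
Only the H\"older bound in (F2) needs proof, and only for $\rho=\|x-\tilde x\|\le1$. Let $\gamma,\tilde\gamma$ be the trajectories starting from $x,\tilde x$ at time $s$. They are $C$-Lipschitz and $\|\gamma-\tilde\gamma\|\le C\rho$. Put
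\[
H(v)=\int_s^v\bigl(\nabla f(u,\gamma(u))-\nabla f(u,\tilde\gamma(u))\bigr)\rd u .
\]
Subtract the two variational equations and integrate $\int\rd H(u)\nabla\Phi_{s,u}(\tilde x)$ by parts. The Gronwall lemma gives $\|\nabla\Phi_{s,t}(x)-\nabla\Phi_{s,t}(\tilde x)\|\le C\sup_v\|H(v)\|$. Under (B2) this is at most $C\rho^{1/p}$ for a suitable $p$.

Assume (B1), and take $p=2$. If $\rho\le n^{-2}$, then $\|H\|\le Cn\rho\le C\rho^{1/2}$. For larger $\rho$ we use the basic estimate in Section 2 of \cite{Dav}. It states that for a standard Wiener process $W$ in $\R^d$, a Borel function $|g|\le1$ and even $j$,
\[
\E\Bigl(\int_0^1\bigl(g(u,W(u)+x)-g(u,W(u))\bigr)\rd u\Bigr)^j\le C^j(j/2)!\,\|x\|^j .
\]
Let $\Gamma_{v,w}(y)=\int_v^w\nabla f(u,y)\rd u$. Up to an error $C\|y-\tilde y\|$, the difference $\nabla f(u,y)-\nabla f(u,\tilde y)$ equals $\chi(y)$ times the corresponding difference of the bounded function $\nabla a_n$. Condition on the past at time $v$ and on the non-Gaussian part of $L$. Davie's estimate, a linear change of variables and Brownian scaling give
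\[
\PP\bigl(\|\Gamma_{v,w}(y)-\Gamma_{v,w}(\tilde y)\|>\lambda\|y-\tilde y\|\sqrt{w-v}\bigr)\le Ce^{-\lambda^2/C}.
\]
Take $\lambda=\log n$ and a union bound over a grid of mesh $n^{-11}$, in time and in a cube containing the support of $\chi$. With probability at least $1-1/n$ we obtain, for all $v\le w$ and all $y,\tilde y$,
\begin{equation}\label{davie}
\|\Gamma_{v,w}(y)-\Gamma_{v,w}(\tilde y)\|\le\|y-\tilde y\|\sqrt{w-v}\,\log n+Cn^{-10}.
\end{equation}
On this event consider an interval $[v,w]$ of length $h$. Let $S_j$ be the sum of $\Gamma_{v',w'}(\gamma(v'))$ over its $2^j$ equal parts $[v',w']$. By \eqref{davie},
\[
\|S_{j+1}-S_j\|\le C2^j\bigl((h2^{-j})^{3/2}\log n+n^{-10}\bigr).
\]
For $2^j=n^5$ the sum $S_j$ is within $Cn^{-4}$ of $\int_v^w\nabla f(u,\gamma(u))\rd u$. So this integral differs from $\Gamma_{v,w}(\gamma(v))$ by at most $C(h^{3/2}\log n+n^{-4})$, and the same holds for $\tilde\gamma$. Splitting the integral defining $H$ into $\lceil1/\rho\rceil$ equal parts and using \eqref{davie} once more, we get
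\[
\|H\|\le C\rho^{-1}(\rho^{3/2}\log n+n^{-4})\le C\rho^{1/2}\log n .
\]
Since $C\log n\le K$ for large $n$, this proves (F2).
\end{proof}

\subsection{Networks with small loss}
\begin{theorem}\label{thm:upper}
Assume (A1), (A2). There is $c$ such that for all small $\eps>0$ some causal ReLU network of size at most $\eps^{-c}$ has loss $\bar{\mathcal L}\le\eps$ and depth at most
\begin{itemize}
\item[(i)] $c\sqrt{\log(1/\eps)}$ in general,
\item[(ii)] $c\log\log(1/\eps)$ if (B1) or (B2) holds,
\item[(iii)] $c$ if (B1) or (B2) holds and the hierarchy collapses.
\end{itemize}
\end{theorem}
\begin{proof}
Take $p$ from Lemma \ref{l:reg}, or $p=1$ in case (i). Let $N$ be a sufficiently large fixed power of $n$, and $t_j=j/N$. We construct a network of size $n^{O(1)}$ with loss at most $C/n$.

{\it The first layer.} We compare each coordinate of each $L(t_j)$ with the thresholds $\theta_0+l/N$, $|l|\le N^2$. Each comparison is made by a ramp of width $N^{-3}$, which is a difference of two ReLUs. Averaging over $\theta_0\in[0,1/N]$, we find $\theta_0$ for which all outputs are bits with probability at least $1-d'/N$. Adding these bits gives words $\hat L(t_j)$, which are within $C/N$ of $L(t_j)$ when $\|L(t_j)\|\le N$. Put $\hat L(0)=0$, let $\hat L=\hat L(t_j)$ on $[t_j,t_{j+1})$, and set $e(t)=\min\{1,\|L(t)-\hat L(t)\|\}$.

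The L\'evy--It\^o decomposition gives $\E\min\{1,\|L(h)\|^2\}\le Ch$. By (A2) and Theorem 25.18 in \cite{Sato}, $\E\sup_{t\le1}\|L(t)\|^\vartheta<+\infty$. Hence $\E e(t)\le C(N^{-1/2}+N^{-\vartheta})$. So there is an event $\Omega_n$ of probability at least $1-3/n$ on which the first layer outputs bits, $\int_0^1e(t)\rd t\le n^{-48p^3}$, and in cases (ii), (iii) the flow $\Phi$ is regular.

Let $f_i(y)=N\int_{t_i}^{t_{i+1}}\chi(y)a_n(u,y+\sigma\hat L(t_i))\rd u$. After rounding, this is a function of the two words $y$ and $\hat L(t_i)$. For each $j$ we now build a separate circuit. It uses only the $f_i$ with $i<j$, the others being set to zero, and returns $\hat y_j$ with $\|\hat y_j-Y(t_j)\|\le C/n$ on $\Omega_n$.

{\it Case (i).} On $\Omega_n$ the Euler scheme $y_{i+1}=y_i+f_i(y_i)/N$, $y_0=x_0$, has error at most $C/n$. Its steps map a fixed large cube into itself. Let $v=\lceil\sqrt{\log N}\rceil$ and divide the steps into $2^v$ equal blocks. For each block, with first index $i_0$, and each starting point $x\in N^{-2}\Z^d$ in the cube, run the iteration
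\[
y_i^{(l+1)}=x+\frac1N\sum_{i_0\le i'<i}f_{i'}(y^{(l)}_{i'}),\qquad y_i^{(0)}=x,
\]
rounding the values of $f_{i'}$ and the iterates to $N^{-2}\Z^d$. The exact iteration contracts by the factor $C2^{-v}\le2^{-v/2}$. After $4v$ iterations we have tabulated the Euler map of each block with error $CN^{-2}$. We compose the tables in pairs, in $v$ rounds of lookups. Compositions of Euler steps are $C$-Lipschitz, so the total error is at most $C2^vN^{-2}$. By Fact \ref{f:ops} the depth is $O(v)$ and the size is $N^{O(1)}$.

{\it Cases (ii) and (iii).} On $\Omega_n$ the stopped flow $\Phi_{s\wedge t_j,t\wedge t_j}$ is regular. For $s,t\in N^{-1}\Z$ it differs from
\[
x+\frac1N\sum_{i:\ s\le t_i<t}f_i(x)
\]
by at most $C(t-s)^2+Cn^{-48p^3}$. Tables of order $b\le2\log n$ have resolution $\eta\ge n^{-48p^3}$. So rounding these sums gives, in bounded depth, all the local tables required by Proposition \ref{p:flow}. That proposition yields $\hat y_j$.

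{\it The last layer.} Round $a(t_j,\hat y_j+\sigma\hat L(t_j))$ to precision $1/n$ and write it as $\sum_lc_l\beta_{j,l}$, with bits $\beta_{j,l}$ and fixed vectors $c_l$ such that $\sum_l\|c_l\|\le C$. Replace every gate $\one\{z\ge\theta\}$ by $(z-\theta+1)_+-(z-\theta)_+$. This agrees with the gate for integer $z$ and always lies in $[0,1]$. Nonnegative values, including $t$, pass through ReLU layers unchanged. With $r_j(t)=(t-t_j)_+-(t-t_{j+1})_+$ define
\[
y(t)=x_0+\sum_{j=0}^{N-1}\sum_lc_l\Bigl(r_j(t)-\frac{1-\beta_{j,l}}N\Bigr)_+ .
\]
This network is causal, and $y(0)=x_0$, $\|y'\|\le C$ for all inputs. On $\Omega_n$ we have $y'=\sum_lc_l\beta_{j,l}$ on $(t_j,t_{j+1})$, so that $\|y'(t)-Y'(t)\|\le C(1/n+e(t))$ by (A1). Fact \ref{f:loss} gives $\bar{\mathcal L}(y)\le C/n$. It remains to take $n$ of order $1/\eps$.
\end{proof}

\begin{remark}
By Fact \ref{f:loss}, every minimizer of the loss over the architecture of Theorem \ref{thm:upper} satisfies $\E\sup_t\|y(t)-Y(t)\|^2\le C\eps$. The exponent $c$ depends on $d$, and we have not tried to make it small.
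\end{remark}

\subsection{The multiplicative noise case}
Proposition \ref{p:flow} does not need a transformation to a RODE. So it also applies to noncommuting vector fields.

\begin{proposition}
Let $\rd X=V_0(X)\rd t+\sum_{i=1}^{d'}V_i(X)\circ\rd W_i$, $X(0)=x_0$, with a Wiener process $W$ and $V_i\in C_b^\infty(\R^d;\R^d)$. There are ReLU networks $\mathcal N_\eps$, fed with values of $W$, of size $\eps^{-O(1)}$ and depth $O(\log\log(1/\eps))$, such that $\PP(\|\mathcal N_\eps-X(1)\|>\eps)\to0$ as $\eps\to0$.
\end{proposition}
\begin{proof}
Cut off the $V_i$ smoothly between the radii $K/2$ and $K$. With probability tending to $1$ this does not change $X$. The path $Z=(t,W)$, with its Stratonovich iterated integrals $Z^{ij}_{s,t}$, is almost surely a geometric $2/5$-H\"older rough path. By the Euler and flow estimates in Chapters 10 and 11 of \cite{FV}, there is a finite random variable $R$, not depending on $K$, such that the flow satisfies $\|\nabla\Phi_{s,t}\|,\|\nabla^2\Phi_{s,t}\|\le R$, $\|\Phi_{s,t}(x)-x\|\le R(t-s)^{2/5}$ and
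\[
\Bigl\|\Phi_{s,t}(x)-x-\sum_iV_i(x)(Z^i(t)-Z^i(s))-\sum_{i,j}(V_i\cdot\nabla V_j)(x)Z^{ij}_{s,t}\Bigr\|\le R(t-s)^{6/5}.
\]
On $\{2R\le K\}$ the flow is regular with $p=5$. For $s,t\in N^{-1}\Z$, trapezoidal sums of the rounded samples approximate $Z^{ij}_{s,t}$ with error $O(N^{-1/2})$ in $L^2$, and they are computed in bounded depth. If $N$ is a large power of $n$, a union bound shows that the resulting tables are local with probability tending to $1$. We apply Proposition \ref{p:flow} and convert the gates as above.
\end{proof}

\section{Reformulation of evaluating a circuit as solving an SDE}
Let $W$ be a scalar Wiener process. We consider a scalar and a planar case of \eqref{sde}, both with $X(0)=0$ and a real-valued $a$:
\begin{align}
&\rd X=a(t,X)\rd t+\rd W,\tag{S}\label{S}\\
&\rd X_1=\rd W,\qquad\rd X_2=a(t,X_1,X_2)\rd t.\tag{P}\label{P}
\end{align}
In case \eqref{P} the first coordinate of $Y$ vanishes, and we identify $Y$ with $X_2$.

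\subsection{A register machine with random input}
Fix $k\ge1$, $m\ge2$, and put
\[
q=2m^2+1,\quad\kappa=k+1,\quad\ell=(3m)^k,\quad R=100\ell\kappa q^{2k},\quad J=\ell\kappa R=m^{O(k)}.
\]
The machine has registers $y_1,\dots,y_\kappa\in\Z_q$, initially zero. It makes $J$ steps, grouped into $\ell$ rounds. Each round consists of $\kappa$ blocks of $R$ steps, which have the {\it levels} $\kappa,\kappa-1,\dots,1$ in this order. Step $j$, of level $i$, reads a {\it value} $v_j\in\Z_q$ and {\it masks} $w_{j,1},\dots,w_{j,k}\in\Z_q$, and performs
\begin{equation}\label{step}
y_i\leftarrow y_i+v_j\prod_{1\le l<i}\one\{y_l+w_{j,l}=0\}.
\end{equation}
Let $F(v,w)$ be the final content of $y_\kappa$. Call $(-w_{j,l})_{l<i}$ the address of step $j$. We say that $w$ is {\it complete} if in each block every possible address occurs. A uniformly distributed $w$ fails to be complete with probability at most $\ell\kappa q^ke^{-R/q^k}\le0.01$.

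\begin{lemma}\label{l:plant}
Let $\mathcal C$ be a circuit of depth $k$ and size $m$ with one output, and let $w$ be complete. There are random variables $z\in\Z_q$ and $v(u)\in\Z_q^J$, where $u$ runs over the inputs of $\mathcal C$, such that
\begin{itemize}
\item[(i)] $v(u)$ is uniformly distributed for each $u$,
\item[(ii)] for each outcome and each $j$, $v_j(u)$ depends on at most one bit of $u$,
\item[(iii)] $F(v(u),w)=z+\mathcal C(u)$ for all $u$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\mathcal H$ be the group of maps $g:\Z_q^\kappa\to\Z_q^\kappa$ of the form
\[
g(y)_i=y_i+T_i(y_1,\dots,y_{i-1}),\qquad i=1,\dots,\kappa,
\]
with arbitrary functions $T_i$. It is an iterated wreath product of cyclic groups. An element is uniformly distributed exactly when all values of all the $T_i$ are independent and uniform.

A program is a sequence of elements of $\mathcal H$, each depending on at most one bit of $u$. We claim that for $i\le\kappa$, each node $G$ of depth less than $i$, and each $c\in\Z_q$, some program of length at most $(3m)^{i-1}$ maps every $y$ with $y_1=\dots=y_{i-1}=0$ to $y+cG(u)e_i$. For an input node one element suffices. Let $G=\one\{\sum_sc_sG_s\ge\theta\}$. By induction we add each $c_sG_s(u)$ to $y_{i-1}$. The sum lies in $[-m^2,m^2]$, so $y_{i-1}$ determines $G(u)$, and one element adds $cG(u)$ to $y_i$. Then we subtract each $c_sG_s(u)$ from $y_{i-1}$. The length is at most $2m(3m)^{i-2}+1\le(3m)^{i-1}$, which proves the claim. After padding with identities we have a program with
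\[
g_\ell(u)\circ\dots\circ g_1(u)\,(0)=\mathcal C(u)e_\kappa .
\]

Let $h_0$ be the identity, and let $h_1,\dots,h_\ell$ be independent and uniform in $\mathcal H$. For each $u$ the elements $\tilde g_s(u)=h_s\circ g_s(u)\circ h_{s-1}^{-1}$ are independent and uniform. Their composition maps $0$ to $h_\ell(0)+\mathcal C(u)e_\kappa$. We put $z=h_\ell(0)_\kappa$.

Since the levels decrease within a round, round $s$ of the machine applies an element of $\mathcal H$. Its value $T_i(y_1,\dots,y_{i-1})$ is the sum of the $v_j$ over the steps of that round with level $i$ and address $(y_1,\dots,y_{i-1})$. Each such set of steps is nonempty. In each set, draw all values except the first independently and uniformly, in the same way for all $u$. Choose the first value so that round $s$ applies $\tilde g_s(u)$. Then (ii) and (iii) hold. For fixed $u$, the vector $v(u)$ is a bijective image of the freely drawn values and $(\tilde g_s(u))_s$, which gives (i).
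\end{proof}

\subsection{Construction of the drift}
In case \eqref{S} let $r\ge1$ be any integer, and in case \eqref{P} let $r=1$. With a constant $C=C(r)$ put
\begin{equation}\label{epskm}
\eps_{k,m}=m^{-C^k}\ \text{in case \eqref{S}},\qquad\eps_{k,m}=m^{-Ck^2}\ \text{in case \eqref{P}}.
\end{equation}
We say that the equation {\it simulates} $(k,m)$ if the following holds for each Lipschitz activation, with a constant $c$ depending only on the activation. If $\eps\le\eps_{k,m}$ and there is an $\eps$-approximation of depth $D$ and size $S$, then every one-output circuit of depth $k$ and size $m$ is equivalent to a circuit of depth $D+2$ and size $(S/\eps)^{cD}$.

\begin{proposition}\label{p:gadget}
There is $C=C(r)$ with the following property. Let $k\ge1$, $m\ge2$, let $I=[t_*,t_*+1/m]\subset[0,1]$, and let a drift of $C^1$ norm at most $1$ be given for $t<t_*$. Then the drift can be defined for $t\in I$ as a $C_b^\infty$ function of $C^r$ norm at most $1/m$, vanishing near the endpoints of $I$, so that the equation simulates $(k,m)$ for every continuation of $C^1$ norm at most $1$.
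\end{proposition}
\begin{proof}
{\it Step 1: the drift.} Let $B=m^{O(k)}$ be a multiple of $q^k$ with $B\ge C_1qmJ^2$, where $C_1=C_1(r)\ge2000$ is large. Put $\delta_0=1/B$ and, for $1\le i\le\kappa$,
\[
\begin{array}{lll}
\delta_i=\delta_{i-1}^{5r+7},&\lambda_i=\delta_{i-1}&\text{in case \eqref{S}},\\[2pt]
\delta_i=B^{-16}\delta_{i-1},&\lambda_i=B^{-2}&\text{in case \eqref{P}}.
\end{array}
\]
Set $\tau_i=\lambda_i^2B^{-3}$. Register $i$ will be stored in $Y$ at scale $\delta_i$. A step of level $i$ reads the noise at resolution $\lambda_i$ and lasts for the time $\tau_i$. In both cases $\delta_{i-1}$ is a multiple of $q\delta_i$, and
\begin{equation}\label{carry}
Jq\delta_i\le\delta_{i-1}/B .
\end{equation}
We choose $C$ so that $\eps_{k,m}\le\delta_\kappa/12$.

Let $\dig_l(x)=\lfloor x/\delta_l\rfloor\bmod q\in\{0,\dots,q-1\}$ and $y_*=Y(t_*)$. Averaging over $\xi\in[0,\delta_0)$, we find a deterministic $\xi$ such that, with probability at least $1-6\kappa/B$,
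\begin{equation}\label{shift}
\dist(y_*+\xi,\delta_l\Z)>3\delta_l/B,\qquad0\le l\le k.
\end{equation}
In case \eqref{S} put $\pi_l=\dig_l$ for $0\le l\le k$. In case \eqref{P} put
\[
\pi_0(x)=\dig_0(x_1),\qquad\pi_l(x)=\bigl(\dig_0(q^lx_1)+\dig_l(x_2+\xi)\bigr)\bmod q,\quad1\le l\le k.
\]
Let $\psi_i$ be the mollification of $\pi_0\prod_{1\le l<i}\one\{\pi_l=0\}$ with a nonnegative kernel. Its radius is $\delta_{i-1}/B$ in case \eqref{S}. In case \eqref{P} the radius is $B^{-3}$ in $x_1$ and $\delta_{i-1}/B$ in $x_2$.

Divide $I$ into $J$ slots of length $\Delta=1/(mJ)$, and let $s_j$ be the left end of the middle third of slot $j$. If step $j$ has level $i$, the {\it window} $[s_j,s_j+\tau_i]$ lies in this middle third. Fix a smooth probability density $\zeta$ supported in $(0,1)$, and define on slot $j$
\[
a(t,x)=\frac{\delta_i}{\tau_i}\,\zeta\Bigl(\frac{t-s_j}{\tau_i}\Bigr)\psi_i(x).
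\]
Up to a constant depending on $r$, the $C^r$ norm is at most $q\delta_i\tau_i^{-1-r}\le q\delta_{i-1}^2$ in case \eqref{S}, and at most $q\delta_i(B^{14}+B^8/\delta_{i-1})\le2qB^{-2}$ in case \eqref{P}. For large $C_1$ it is at most $1/m$.

{\it Step 2: planting the input in the noise.} Let $\phi_j$ equal $1$ on the middle third of slot $j$, vanish outside the slot, and be linear on the other two thirds. These functions are orthogonal in the Cameron--Martin space, with squared norm $6/\Delta$. Hence $W=W^\perp+\sum_j\Xi_j\phi_j$, where the $\Xi_j$ are independent $N(0,\Delta/6)$ variables, independent of $W^\perp$. Since $W^\perp=W$ up to time $t_*$, the variable $y_*$ is a function of $W^\perp$.

Put $Z_j=y_*+W(s_j)$ in case \eqref{S} and $Z_j=W(s_j)$ in case \eqref{P}. Let $\hat Z_j$ be $Z_j$ rounded down to $q\delta_0\Z$. Let $U_1,\dots,U_J$ be independent, uniform on $[0,\delta_0)$ and independent of $W$. Define the masks
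\[
w_{j,l}=\dig_l(U_j)\ \text{in case \eqref{S}},\qquad w_{j,l}=\dig_0(q^lU_j)+\dig_l(y_*+\xi)\ \text{in case \eqref{P}}.
\]
They are independent and uniform in $\Z_q$. Fix a circuit $\mathcal C$ of depth $k$ and size $m$. Given $W$ and $U$, draw $z$ and $v(\cdot)$ by Lemma \ref{l:plant}. If $w$ is not complete, take $z=0$ and a uniform $v$ not depending on $u$. With $v_j(u)\in\{0,\dots,q-1\}$ set
\begin{equation}\label{planted}
W^u=W+\sum_{j=1}^J\bigl(\hat Z_j+\delta_0v_j(u)+U_j-Z_j\bigr)\phi_j .
\end{equation}
Then $W^u=W$ outside $I$ and $|W^u-W|\le1$. For a fixed outcome, each $W^u(t)$ depends on at most one bit of $u$.

For fixed $u$, the variables $\delta_0v_j(u)+U_j$ are independent, uniform on $[0,q\delta_0)$ and independent of $W$. Given $W^\perp$, the $Z_j$ are independent Gaussian variables that determine $W$. Passing to $W^u$ replaces each of their densities $\varphi$ by its averages over the cells of $q\delta_0\Z$. This changes $\varphi$ in $L^1$ by at most $q\delta_0\|\varphi'\|_{L^1}\le q\delta_0\sqrt{6/\Delta}$. So the total variation distance between the law of $W^u$ and the Wiener measure is at most
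\begin{equation}\label{tv}
Jq\sqrt{6mJ}/B\le0.01 .
\end{equation}

{\it Step 3: the equation runs the machine.} Let $\Omega_0$ be the event that $w$ is complete, $\sup|W|\le10$, and the following hold for all $j$:
\begin{itemize}
\item[(a)] $|W(t)-W(s_j)|\le\lambda_i/B$ on window $j$, where $i$ is its level,
\item[(b)] in case \eqref{S}, $\dist(U_j,\delta_l\Z)>3\delta_l/B$ for $0\le l\le k$,
\item[(c)] in case \eqref{P}, $\dist(U_j,B^{-2}\Z)>3B^{-3}$ and \eqref{shift} holds.
\end{itemize}
By Doob's inequality (a) fails with probability at most $J/B$. Condition (b) or (c) fails with probability at most $12J\kappa/B$. Thus $\PP(\Omega_0)\ge0.97$.

Let $X^u,Y^u$ be the pathwise solutions driven by $W^u$. We claim that on $\Omega_0$, after $j$ slots,
\[
Y^u=y_*+\sum_{l=1}^\kappa\delta_ln_l,
\]
where the $n_l$ are nonnegative integers with sum at most $jq$, congruent modulo $q$ to the registers of the machine with input $(v(u),w)$ after $j$ steps.

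Suppose this holds before slot $j$, of level $i$. During the slot $Y^u$ increases by at most $q\delta_i$. Let $0\le l<i$. The registers with index less than $l$ contribute a multiple of $q\delta_l$. By \eqref{carry}, those with index greater than $l$, together with the current increase, contribute at most $\delta_l/B$. On the window $W^u$ has the same increments as $W$.

Let $t$ lie in the window, and let $x$ be within the mollification radius of $X^u(t)$. Put $n_0=0$. In case \eqref{S}, modulo $q\delta_l$, the point $x$ is within $3\delta_l/B$ of $\delta_0v_j(u)+U_j+\delta_ln_l$. In case \eqref{P}, $x_1$ is within $2B^{-3}$ of $\hat Z_j+\delta_0v_j(u)+U_j$, and modulo $q\delta_l$ the point $x_2$ is within $2\delta_l/B$ of $y_*+\delta_ln_l$. Also, $\dig_0(q^lx_1)$ jumps only on $B^{-2}\Z$. In both cases (b) or (c) gives
\[
\pi_0(x)=v_j(u),\qquad\pi_l(x)\equiv w_{j,l}+n_l\pmod q,\quad1\le l<i.
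\]
So $\psi_i(X^u(t))$ is constant on the window and equals the increment in \eqref{step}. The slot adds exactly $\delta_i$ times this increment to $Y^u$, which proves the claim.

At the end of $I$ we therefore have $Y^u=y_*+\delta_\kappa\nu(u)$, with an integer $\nu(u)\equiv z+\mathcal C(u)\pmod q$. Let $\Theta(\nu)$ be the value at time $1$ of the solution of the RODE that starts from $y_*+\delta_\kappa\nu$ at the end of $I$. The function $\Theta$ does not depend on $u$. The RODE is scalar with Lipschitz constant at most $1$, so
\[
\Theta(\nu+1)-\Theta(\nu)\ge\delta_\kappa/e>4\eps .
\]
Hence for each outcome in $\Omega_0$ there is a function $h:\R\to\{0,1\}$, not depending on $u$, such that
\begin{equation}\label{decode}
|x-Y^u(1)|\le2\eps\quad\Longrightarrow\quad h(x)=\mathcal C(u).
\end{equation}

{\it Step 4: the circuit.} Let $\mathcal N(u)$ be the output of the given $\eps$-approximation at $t=1$ on the samples of $W^u$. By \eqref{tv}, for each $u$ we have $|\mathcal N(u)-Y^u(1)|\le\eps$ with probability at least $0.74$.

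Fix an outcome in $\Omega_0$. Lemma \ref{l:sim} in the Appendix gives a circuit of depth $D$ and an integer affine combination $\Sigma(u)$ of its gates such that $|\Sigma(u)/\Gamma^2-\mathcal N(u)|\le\eps$. By \eqref{stair}, the bit $h(\Sigma(u)/\Gamma^2)$ is an integer affine combination of gates of depth $D+1$. For outcomes outside $\Omega_0$ use the constant $0$. By \eqref{decode}, for each $u$ this random bit equals $\mathcal C(u)$ with probability at least $0.7$.

Take the majority of $20m+1$ independent copies. This is a single gate of depth $D+2$. By Hoeffding's inequality it is wrong at a given $u$ with probability at most $e^{-1.6m}<2^{-m}$. So some choice of the outcomes is correct for all $u$. As $m\le1/\eps$, the size is at most $(S/\eps)^{cD}$.
\end{proof}

The two values in \eqref{epskm} have a simple explanation. In \eqref{S} the noise moves the registers, so a register at scale $\delta$ has to be read within a time shorter than $\delta^2$. Each level then multiplies the number of digits by a constant. In \eqref{P} the registers are at rest, and each level only adds $O(k\log m)$ digits.

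\subsection{Lower bounds for the depth}
\begin{theorem}\label{thm:embed}
For every $r\ge1$ there is a drift in $C_b^r([0,1]\times\R)$ for which \eqref{S} simulates all pairs $(k,m)$ with $m\ge16$ and $1\le k\le m$. There is a drift in $C_b^1([0,1]\times\R^2)$ for which \eqref{P} does the same. The constant in \eqref{epskm} depends only on $r$.
\end{theorem}
\begin{proof}
List the pairs $(2^i,2^{2^j})$, $j\ge2$, $0\le i\le2^j$, by increasing $j$. Since $\sum_{j\ge2}(2^j+1)2^{-2^j}<1$, we can apply Proposition \ref{p:gadget} to them on consecutive intervals, and put $a=0$ afterwards. The pieces have disjoint supports and their $C^r$ norms tend to $0$, so $a\in C_b^r$. Every pair $(k,m)$ is dominated by a listed pair $(k',m')$ with $k'\le2k$ and $m'\le m^2$. It remains to enlarge $C$.
\end{proof}

\begin{corollary}\label{cor:opt}
Assume (H), take the drifts of Theorem \ref{thm:embed}, and fix a Lipschitz activation. Consider families of $\eps$-approximations, given for all small $\eps$, of size quasi-polynomial in $1/\eps$.
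\begin{itemize}
\item[(i)] For \eqref{P} no such family has depth $O((\log(1/\eps))^\beta)$ with $\beta<1/2$.
\item[(ii)] For \eqref{S} no such family has depth $o(\log\log(1/\eps))$.
\end{itemize}
\end{corollary}
\begin{proof}
Suppose that such a family exists. For (i), choose $i$ with $\beta(2i+1)<i$ and take $k=\lceil(\log m)^i\rceil$. Then $\log(1/\eps_{k,m})=O((\log m)^{2i+1})$. By Theorem \ref{thm:embed}, all circuits of depth $k$ and size $m$ are equivalent to circuits of quasi-polynomial size and depth $o(k)$. This contradicts (H).

For (ii), take $k=\lceil\log\log m\rceil$. Then $\log(1/\eps_{k,m})=(\log m)^{O(1)}$, and again we get quasi-polynomial size and depth $o(k)$. Cut a circuit of depth $\log m$ into slabs of depth $k$, and apply this to each gate as a function of the earlier slabs. The result has quasi-polynomial size and depth $o(\log m)$, contrary to (H).
\end{proof}

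\begin{remark}
Add $\varsigma\rd W'$ to the second equation in \eqref{P}, with any $\varsigma>0$ and an independent Wiener process $W'$. Then (B1) holds, and depth $O(\log\log(1/\eps))$ suffices for the same drift.
\end{remark}

For networks with a fixed number of layers we have an exact criterion. It also shows that an unconditional form of Corollary \ref{cor:opt}(ii) for $r\ge2$ would prove that the hierarchy does not collapse.

\begin{theorem}\label{thm:equiv}
The following conditions are equivalent:
\begin{itemize}
\item[(i)] the hierarchy collapses,
\item[(ii)] every equation \eqref{sde} satisfying (A1), (A2) and one of (B1), (B2) has, for all small $\eps$, causal ReLU networks of bounded depth and size $\eps^{-O(1)}$ with loss at most $\eps$,
\item[(iii)] for every $a\in C_b^\infty([0,1]\times\R)$ there is a Lipschitz activation for which \eqref{S} has, for all small $\eps$, $\eps$-approximations of bounded depth and size $\eps^{-O(1)}$.
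\end{itemize}
The depth and the exponent may depend on the equation.
\end{theorem}
\begin{proof}
Theorem \ref{thm:upper} gives (i)$\Rightarrow$(ii), and Fact \ref{f:loss} gives (ii)$\Rightarrow$(iii).

Suppose that (i) fails. Then for each $j\ge1$ there is $k_j$ such that, for every $c'$, some one-output circuit of depth $k_j$ and some size $m\ge2$ has no equivalent circuit of depth $j+2$ and size $m^{c'}$. Every function of $m$ bits has a circuit of depth $2$ and size $m^{m+1}$, so $m+1>c'$. Let $C(j)$ be the constant of Proposition \ref{p:gadget} for $r=j$, and take $c'=\max\{jC(j)^{k_j},2^j+1\}$. We obtain a circuit $\mathcal C_j$ of depth $k_j$ and size $m_j\ge2^j$ that has no equivalent circuit of depth $j+2$ and size $\eps_j^{-j}$, where $\eps_j=m_j^{-C(j)^{k_j}}$.

Apply Proposition \ref{p:gadget} with $(r,k,m)=(j,k_j,m_j)$ on consecutive intervals, and put $a=0$ afterwards. The $j$th piece lies in $C_b^\infty$ and has $C^j$ norm at most $2^{-j}$. Hence $a\in C_b^\infty$. If this equation had $\eps$-approximations of depth $D$ and size $\eps^{-s}$, then for large $j$ the circuit $\mathcal C_j$ would be equivalent to one of depth $D+2\le j+2$ and size $\eps_j^{-(s+1)cD}\le\eps_j^{-j}$. So (iii) fails.
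\end{proof}

\section{Appendix}
The following simulation is of a standard type, see \cite{MSS}, \cite{VS}. We include the proof because we need the dependence on $D$.

\begin{lemma}\label{l:sim}
For each Lipschitz activation $\varrho$ there is $c$ with the following property. Let $\mathcal N$ be a scalar network of depth $D$ and size $S\ge2$, and let $2\le m\le1/\eps$. Suppose that each input of $\mathcal N$ takes values in $[-11,11]$ and is a function of at most one bit of $u\in\{0,1\}^m$. Then there are an integer $\Gamma\ge1$, a circuit of depth $D$, and an integer affine combination $\Sigma(u)$ of its gates such that $|\Sigma(u)/\Gamma^2-\mathcal N|\le\eps$ for all $u$. The size of the circuit and the coefficients of $\Sigma$ are bounded by $(S/\eps)^{cD}$.
\end{lemma}
\begin{proof}
Round all inputs, weights, biases and values of $\varrho$ to multiples of $1/\Gamma$. By induction over the layers, there is $c_1=c_1(\varrho)$ such that all values in both networks are bounded by $S^{c_1D}$, and the outputs differ by at most $S^{c_1D}/\Gamma$. Take $\Gamma=\lceil S^{c_1D}/\eps\rceil$.

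In the rounded network, $\Gamma^2$ times the argument of a neuron in the first layer is an integer affine function $z$ of $u$, with $|z|\le\Gamma^2S^{c_1D}$. The value of the neuron is $h(z)/\Gamma$ for an integer-valued $h$. By \eqref{stair}, $h(z)$ is an integer affine combination of gates of depth $1$. Hence $\Gamma^2$ times each argument in the second layer is an integer affine combination of these gates. Repeating this $D$ times gives $\Sigma$. In each layer the number of gates and all coefficients are at most $(\Gamma S^D)^{O(1)}$.
\end{proof}

\section{Conclusion and future work}
Under (A1), (A2), StPINNs of polynomial size reach loss $\eps$ with $O(\sqrt{\log(1/\eps)})$ layers, and with $O(\log\log(1/\eps))$ layers when the noise has a nondegenerate Gaussian part. Under (H), the first bound has the right exponent and the second the right order. A fixed number of layers suffices for all equations \eqref{S} with $C_b^\infty$ drift exactly when the hierarchy collapses.

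Our hard drifts depend on time and are built for the purpose, so nothing is claimed against particular equations such as the examples in \cite{BP}. We do not know whether the lower bounds hold for autonomous scalar drifts, or whether stochastic gradient descent finds networks as good as those of Theorem \ref{thm:upper}.

\begin{thebibliography}{99}
\bibitem{Adl} L. Adleman, Two theorems on random polynomial time, Proc. 19th FOCS (1978), 75--83.
\bibitem{AW} E. Allender, K. W. Wagner, Counting hierarchies: polynomial time and constant depth circuits, in: Current Trends in Theoretical Computer Science, World Scientific, 1993.
\bibitem{BP} M. Baranek, P. Przyby\l owicz, StPINNs - Deep learning framework for approximation of stochastic differential equations, arXiv:2512.14258.
\bibitem{BC} M. Ben-Or, R. Cleve, Computing algebraic formulas using a constant number of registers, SIAM J. Comput. 21 (1992), 54--58.
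\bibitem{CG} R. Catellier, M. Gubinelli, Averaging along irregular curves and regularisation of ODEs, Stochastic Process. Appl. 126 (2016), 2323--2366.
\bibitem{CP} P. Chartier, B. Philippe, A parallel shooting technique for solving dissipative ODE's, Computing 51 (1993), 209--236.
\bibitem{Dav} A. M. Davie, Uniqueness of solutions of stochastic differential equations, Int. Math. Res. Not. (2007), rnm124.
\bibitem{EM} M. Eigel, C. Miranda, Functional SDE approximation inspired by a deep operator network architecture, arXiv:2402.03028.
\bibitem{FV} P. Friz, N. Victoir, Multidimensional Stochastic Processes as Rough Paths, Cambridge University Press, 2010.
\bibitem{GKL} L. Galimberti, A. Kratsios, G. Livieri, Designing universal causal deep learning models: the case of infinite-dimensional dynamical systems from stochastic analysis, arXiv:2210.13300.
\bibitem{HMPST} A. Hajnal, W. Maass, P. Pudl\'ak, M. Szegedy, G. Tur\'an, Threshold circuits of bounded depth, J. Comput. System Sci. 46 (1993), 129--154.
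\bibitem{Kil} J. Kilian, Founding cryptography on oblivious transfer, Proc. 20th STOC (1988), 20--31.
\bibitem{LS} S. Lanthaler, A. M. Stuart, The parametric complexity of operator learning, arXiv:2306.15924.
\bibitem{MSS} W. Maass, G. Schnitger, E. D. Sontag, On the computational power of sigmoid versus Boolean threshold circuits, Proc. 32nd FOCS (1991), 767--776.
\bibitem{Nie} J. Nievergelt, Parallel methods for integrating ordinary differential equations, Comm. ACM 7 (1964), 731--733.
\bibitem{Saf} I. Safran, Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks, arXiv:2608.23877.
\bibitem{SRV} I. Safran, D. Reichman, P. Valiant, Depth separations in neural networks: separating the dimension from the accuracy, Proc. COLT (2025).
\bibitem{Sato} K. Sato, L\'evy Processes and Infinitely Divisible Distributions, Cambridge University Press, 1999.
\bibitem{Sch} H. Schaeffer, Neural network approximation and structural complexity of semilinear PDEs with lower bounds, arXiv:2610.40384.
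\bibitem{SWZ} C. Schwab, J. Westermann, J. Zech, Operator surrogates, arXiv:2610.18210.
\bibitem{VRPS} G. Vardi, D. Reichman, T. Pitassi, O. Shamir, Size and depth separation in approximating benign functions with neural networks, arXiv:2102.00314.
\bibitem{VS} G. Vardi, O. Shamir, Neural networks with small weights and depth-separation barriers, Proc. NeurIPS (2020).
\end{thebibliography}

\end{document}
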